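# Deciding Whether a Deterministic Automaton Accepts a Union of Regular Patterns with Bounded Constant Segments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cano and García infer the class $\mathcal{RPL}_k^+$ of finite unions of erasing regular patterns with constant segments of length at most $k$ by including it in the class $\mathcal{LJ}_{k+1}^+$ of languages of dot-depth 1/2. We ask how hard it is to go back, that is, to decide whether a given deterministic automaton accepts a language of $\mathcal{RPL}_k^+$. Over any fixed alphabet with at least two letters, the problem is coNEXP-complete when $k$ is part of the input, even for languages known to be in $\mathcal{LJ}_{k+1}^+$. It is $\Pi_2^p$-complete for each fixed $k\ge 2$. If some $k$ works for an automaton with $n$ states, then $k=2n^2$ works.

## 1 Introduction

The inference of pattern languages from positive data goes back to Angluin [1]. Shinohara and Arimura [2] showed that arbitrary finite unions of regular patterns can be identified once the length of the constant segments is bounded by a number $k$. Cano and García [3] gave an efficient algorithm for this class, $\mathcal{RPL}_k^+$. They proved that $\mathcal{RPL}_k^+\subseteq\mathcal{LJ}_{k+1}^+$ and inferred the larger class, so their hypotheses are automata instead of patterns.

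This raises the converse question: which automata describe a union of $k$-bounded patterns? Equivalently, what is the *segment length* of a regular language $L$, the least $k$ such that $L\in\mathcal{RPL}_k^+$? We have not found this question in the literature.

A nonempty language has a segment length exactly when it has dot-depth 1/2. For deterministic automata this property is decidable [4], even in nondeterministic logarithmic space [5]. Kufleitner and Lauser [6] bound the total length of the patterns needed by a polynomial in the size of the syntactic semigroup, which may be exponentially larger than the automaton.

The closest complexity results concern other parameters. Kim and McNaughton [7] showed that the order of local testability of an automaton with $n$ states is at most $2n^2+1$, is NP-hard to compute, and can be compared with any fixed number in polynomial time. Masopust and Thomazo [8] placed $k$-piecewise testability in coNP for fixed $k$, and remarked that a problem of the same kind is relevant for dot-depth 1/2.

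In this work we show that the segment length also has a quadratic bound, but is much harder to compute. The input is always a deterministic automaton over a fixed alphabet with at least two letters. Membership in $\mathcal{RPL}_k^+$ is polynomial for $k=1$ and $\Pi_2^p$-complete for each fixed $k\ge2$. Our main result is that it is coNEXP-complete when $k$ is part of the input. Hence, with no complexity assumption, the segment length cannot be computed in polynomial time.

We also obtain a reason for the passage to a larger class in [3]. For $k\ge2$, unless P = NP, no consistent and conservative polynomial time algorithm infers $\mathcal{RPL}_k^+$ using $k$-bounded patterns as hypotheses.

## 2 Preliminaries

We fix an alphabet $\Sigma$ with $\sigma\ge2$ letters, and $k$ is always a positive integer. A *segment* of a word consists of consecutive letters. A *subword* is obtained by deleting arbitrary letters.

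Deterministic finite automata (DFA) are complete and all their states are reachable. We write $q\cdot u$ for the state reached from $q$ by reading $u$. Hardness refers to polynomial time many-one reductions.

### 2.1 Pattern Languages and Dot-Depth 1/2

In a regular pattern no variable is repeated, so we write every variable as $*$. As in [3], a variable may be replaced by the empty word $\epsilon$. Thus a *pattern* is an expression $p=u_0*u_1*\cdots*u_m$ with $m\ge0$ and $u_i\in\Sigma^*$, and
$$L(p)=u_0\Sigma^*u_1\cdots\Sigma^*u_m.$$
The words of $L(p)$ are the *instances* of $p$. The pattern is *$k$-bounded* if $|u_i|\le k$ for all $i$. The class $\mathcal{RPL}_k^+$ consists of the nonempty finite unions of languages of $k$-bounded patterns. A language has *dot-depth 1/2* if it is a finite union of languages of patterns.

Let $L(u_1,\dots,u_m)$ be the set of words in which $u_1,\dots,u_m$ occur as segments at increasing positions, possibly overlapping. The class $\mathcal{LJ}_{k+1}^+$ [3, 9] consists of the finite unions of singletons $\{u\}$ with $|u|\le k$ and of languages
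$$x\Sigma^*\cap L(u_1,\dots,u_m)\cap\Sigma^*y,\qquad |x|=|y|=k,\quad |u_i|=k+1.$$

**Theorem 1.** [3] $\mathcal{RPL}_k^+\subseteq\mathcal{LJ}_{k+1}^+$.

### 2.2 Cuts

A word $w$ has $|w|+1$ *gaps*, one at each end and one between any two consecutive letters. A gap is *interior* to an occurrence of a segment if it lies between two of its letters.

**Definition 1.** A *$k$-cut* of $w$ is a set $C$ of gaps that contains a gap interior to each occurrence of a segment of length $k+1$. We denote by $w[C]$ the $k$-bounded pattern obtained by writing $*$ in the gaps of $C$. The word $w$ is *$k$-covered* in $L$ if $w\in L(p)\subseteq L$ for some $k$-bounded pattern $p$.

**Proposition 1.** *If $w$ is an instance of a $k$-bounded pattern $p$, then $L(w[C])\subseteq L(p)$ for some $k$-cut $C$.*

*Proof.* Fix a substitution that turns $p$ into $w$. Let $C$ contain the gaps inside or at an end of the word substituted for a variable. Insertions in these gaps only change the substitution. An occurrence of length $k+1$ with no interior gap in $C$ would come from $k+1$ consecutive constants of $p$. □

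**Proposition 2.** *Let $L\neq\emptyset$ be accepted by a DFA with $n$ states. For every $k$-bounded $p$ with $L(p)\subseteq L$ there is a $k$-bounded $p'$ with at most $n$ variables such that $L(p)\subseteq L(p')\subseteq L$. Consequently, $L\in\mathcal{RPL}_k^+$ if and only if every word of $L$ is $k$-covered in $L$.*

*Proof.* Let $p=u_0*\cdots*u_m$. For $i<m$, let $R_i$ be the set of states reached by the words of $u_0\Sigma^*\cdots u_i\Sigma^*$. These sets are nonempty and $R_0\supseteq R_1\supseteq\cdots$. If $m>n$, then $R_i=R_{i-1}$ for some $i$. Deleting $u_i*$ from $p$ then loses no instance and does not change the set of states reached by the instances. We repeat this until $m\le n$. The last assertion follows because there are finitely many possible patterns $p'$. □

The next fact is the combinatorial content of Theorem 1.

**Proposition 3.** *Suppose that $v$ and $zv$ have a common prefix of length $k+1$. If $uv$ is an instance of a $k$-bounded pattern, so is $uzv$.*

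*Proof.* The cut of $uv$ given by Proposition 1 has a gap interior to the first $k+1$ letters of $v$. Let it split $v$ as $v_1v_2$. Then $zv=v_1z'v_2$ for some $z'$, so $uzv$ is obtained by an insertion in this gap. □

*Example 1.* Over $\{a,b,c\}$, the language $\Sigma^*ab\Sigma^*\cap\Sigma^*bc\Sigma^*$ is in $\mathcal{LJ}_2^+$ but not in $\mathcal{RPL}_2^+$. A 2-cut of $abc$ admits the instance $acbc$ or the instance $abac$. A pattern can keep either of the overlapping segments $ab$ and $bc$, but not both. Our lower bounds are built from choices of this kind.

## 3 Bounding the Constant Segments

In this section we bound the segment length and derive a decision algorithm.

**Theorem 2.** *If a nonempty language $L$ of dot-depth 1/2 is accepted by a DFA with $n$ states, then $L\in\mathcal{RPL}_{2n^2}^+$.*

*Proof.* Write $q\le q'$ if every word accepted from $q$ is accepted from $q'$. Transitions preserve this relation. We use the following form of the condition of Pin and Weil [4]:

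(1) If $q'$ is reachable from $q$, and $q\cdot v=q$ and $q'\cdot v=q'$ for some $v\ne\epsilon$, then $q\le q'$.

To see this, let $x$ lead to $q$, let $q\cdot y=q'$, let $z$ be accepted from $q$, and let $L\in\mathcal{RPL}_j^+$. By Proposition 1, the word $xv^{j+1}z$ has a gap interior to $v^{j+1}$ in which every insertion gives a word of $L$. If this gap splits a copy of $v$ as $v_1v_2$, we insert $v_2yv_1$. The result belongs to $xv^*yv^*z$, so $z$ is accepted from $q'$.

Now let $w\in L$. For a strongly connected component $D$, put $h_D=n|D|$. If the run of $w$ visits $D$, it reads a segment of $w$ inside $D$. Divide this segment, from the left, into blocks of length $h_D$ and a shorter remainder. Let $C$ be the set of gaps at which a block begins.

A constant segment of $w[C]$ uses at most $2h_D-1$ transitions inside each $D$ and at most one transition leaving $D$. Its length is therefore at most $\sum_D2h_D=2n^2$.

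Suppose that a block $u$ is read from the state $q\in D$, and let $y$ be any word. The $h_D+1$ prefixes $u'$ of $u$ give pairs $(q\cdot u',q\cdot yu')$ whose first component is in $D$, so some pair is repeated. Its second component is reachable from its first, since $D$ is strongly connected. By (1) the first is below the second. Reading the rest of $u$, we get $q\cdot u\le q\cdot yu$. Hence $q\le q'$ implies $q\cdot u\le q'\cdot yu$.

By induction on the blocks, every instance of $w[C]$ leads to a state above the one reached by $w$. So $L(w[C])\subseteq L$, and Proposition 2 applies. □

---

**Algorithm 1.** $\mathcal{RPL}_k^+$ Membership

**Input:** a DFA $\mathcal A$ with $n$ states and a positive integer $k$

**Output:** whether $L(\mathcal A)\in\mathcal{RPL}_k^+$

**Method:**

1. **If** $L(\mathcal A)=\emptyset$ **Then Return** no.
2. Replace $k$ by $\min(k,2n^2)$.
3. **For** each $w\in L(\mathcal A)$ with $|w|\le n\sigma^{k+1}+k$ **Do**: **If** no $k$-bounded $p$ with at most $n$ variables satisfies $w\in L(p)\subseteq L(\mathcal A)$ **Then Return** no.
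4. **Return** yes.

---

**Proposition 4.** *Algorithm 1 is correct. The problem it solves is in coNEXP, even for $k$ written in binary, and it is in $\Pi_2^p$ for fixed $k$.*

*Proof.* Step 2 is justified by Theorem 2. By Proposition 2, it remains to bound the length of a shortest word $w\in L(\mathcal A)$ that is not $k$-covered.

If $|w|>n\sigma^{k+1}+k$, then two gaps of $w$ have the same state and are followed by the same $k+1$ letters. Deleting the segment between them gives a shorter word of $L(\mathcal A)$, which is $k$-covered. By Proposition 3 so is $w$, a contradiction.

Since $\mathcal A$ is deterministic, the condition $w\in L(p)\subseteq L(\mathcal A)$ can be tested in time polynomial in $|w|$, $|p|$ and $n$. For fixed $k$, both $w$ and $p$ have polynomial length, which gives the bound $\Pi_2^p$. In general, a negative answer is verified by guessing a word of exponential length and trying exponentially many patterns. □

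The case $k=1$ is polynomial. Every 1-cut contains all the interior gaps of the word. So a nonempty $L$ is in $\mathcal{RPL}_1^+$ if and only if $uv\in L$ implies $uav\in L$ for all $u,v\in\Sigma^+$ and $a\in\Sigma$. This is a reachability test on pairs of states.

## 4 Deciding $\mathcal{RPL}_k^+$ for Fixed $k$

In this section we fix $k\ge2$ and two letters $a,b$. It is $\Pi_2^p$-complete to decide a sentence that has $r$ universal variables followed by $s$ existential variables and a matrix $\varphi$ in 3-CNF [10].

We replace each clause $\ell_1\vee\ell_2\vee\ell_3$ by $y_1\vee y_2\vee y_3$ and the three clauses $\neg y_i\vee\ell_i$, with new existential variables $y_i$. We may therefore assume the following.

- Each clause has between one and three existential variables, at most one universal variable, and no repeated variable.
- Two different clauses have different sets of existential variables, and share at most one of them.

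Let $N=(k+1)s+2r$. We split $a^N$ into $s$ *existential pieces* of length $k+1$ followed by $r$ *universal pieces* of length 2, one piece for each variable. The first interior gap of an existential piece stands for the value true, and the other $k-1$ stand for false. A set $U$ of interior gaps of universal pieces stands for the assignment that makes exactly the corresponding variables true. For a set $D$ of gaps, $w_D$ is the word $a^N$ with one $b$ inserted in each gap of $D$.

**Definition 2.** A pair $(U,E)$ is a *conflict* if, for some clause, $E$ consists of one interior gap from the piece of each existential variable of the clause, and the values given by $U$ and $E$ falsify the clause. We put
$$F_\varphi=\{w\in\{a,b\}^*\mid |w|_a<N,\ |w|_b\le r+3\}\ \cup\ \{w_{U\cup E}\mid (U,E)\text{ is a conflict}\}$$
and $L_\varphi=\Sigma^*\setminus F_\varphi$.

A DFA for $L_\varphi$ can be built in polynomial time. It counts letters and stores the set $E$, which has at most three gaps. This set determines the clause, and then at most one universal piece has to be tested. Note that every $w_U$ belongs to $L_\varphi$.

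**Proposition 5.** *If $w_U$ is $k$-covered in $L_\varphi$, then $\varphi$ is satisfiable under $U$. If $\varphi$ is satisfiable under every $U$, then $L_\varphi\in\mathcal{RPL}_k^+$.*

*Proof.* Let $C$ be a $k$-cut with $L(w_U[C])\subseteq L_\varphi$. It has a gap interior to each existential piece, and choosing one in each piece gives an assignment. If this assignment falsified a clause, then $w_{U\cup E}$ would be an instance of $w_U[C]$ for some conflict $(U,E)$. This proves the first assertion.

For the second, let $w\in L_\varphi$. If $w$ is not a subword of a word of $F_\varphi$, the cut containing all gaps covers it. Otherwise $w$ has exactly $N$ letters $a$, and $w=w_{U\cup D}$, where $D$ contains at most one interior gap of each existential piece.

We claim that $D$ extends to a set $X$, with one interior gap of each existential piece, such that

(2) no conflict $(U,E)$ satisfies $D\subseteq E\subseteq X$.

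If $D=\emptyset$, we take an assignment satisfying $\varphi$ under $U$. Otherwise let $\xi$ be the variable of some gap of $D$. Any other existential variable occurs together with $\xi$ in at most one clause. In each piece not met by $D$, we choose a value satisfying that clause, or any value if there is no such clause. Now suppose that a conflict violates (2). Its clause contains $\xi$, and $E\ne D$ because $w\notin F_\varphi$. A gap of $E\setminus D$ then satisfies the clause, a contradiction.

We cut $w$ between the pieces, in the gaps of $X\setminus D$, and on both sides of every $b$. This is a $k$-cut. An instance in $F_\varphi$ would have exactly $N$ letters $a$, so it would be $w_{U'\cup E}$ for a conflict $(U',E)$. The letters $b$ of $w$ are constants, and new ones can appear only in the cut. So $U'=U$ and $D\subseteq E\subseteq X$, against (2). Thus $w$ is $k$-covered. □

Propositions 4 and 5 give the following result.

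**Theorem 3.** *For each fixed $k\ge2$, it is $\Pi_2^p$-complete to decide whether a DFA accepts a language of $\mathcal{RPL}_k^+$.*

## 5 Reading Arrays with Dominoes

In this section we show that the choices of Example 1 allow a few short subword conditions to compare two arrays of exponential size. The difficulty is that the conditions are tested independently, so they must be forced to refer to the same entry.

A *domino* $(s|s')$ is a pair of symbols. A *selection* of a sequence of dominoes is a word obtained by keeping one symbol of each domino. We use the symbols $l_j,r_j$ for $1\le j\le d$ and $t_j^0,t_j^1$ for $1\le j\le d+1$.

**Definition 3.** Let $A:\{0,1\}^d\to\{0,1\}$ be an array. For $\gamma\in\{0,1\}^d$ we put $W_A(\gamma)=(t_{d+1}^{A(\gamma)}|t_{d+1}^{A(\gamma)})$. For $\gamma\in\{0,1\}^{j-1}$ with $1\le j\le d$ we put
$$W_A(\gamma)=(l_j|t_j^1)\ W_A(\gamma0)\ (r_j|l_j)\ W_A(\gamma1)\ (r_j|t_j^0).$$
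We write $W_A=W_A(\epsilon)$ and regard each $W_A(\gamma)$ as a particular part of $W_A$. For $1\le j\le d+1$ and a bit $b$, let
$$P_j(b)=l_1\cdots l_{j-1}\,t_j^b\,r_{j-1}\cdots r_1.$$

**Proposition 6.** *Some selection of $W_A$ has all of $P_1(b_1),\dots,P_{d+1}(b_{d+1})$ as subwords if and only if $A(b_1\cdots b_d)=b_{d+1}$.*

*Proof.* Let $\gamma_j=b_1\cdots b_j$, and consider such a selection. We show by induction on $j\le d$ that, in every occurrence of a subword $l_1\cdots l_j\,v\,r_j\cdots r_1$, the symbols of $v$ come from $W_A(\gamma_j)$. This is trivial for $j=0$.

Assume it for $j-1$. Then $l_jvr_j$ comes from $W_A(\gamma_{j-1})$. Because of $P_j(b_j)$, the symbol $t_j^{b_j}$ is also selected there. In that part, symbols of index $j$ occur only in the three dominoes displayed in Definition 3.

- If $b_j=1$, the first domino is used for $t_j^1$. So $l_j$ comes from the middle one and $r_j$ from the last one.
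- If $b_j=0$, the last domino is used for $t_j^0$. So $r_j$ comes from the middle one and $l_j$ from the first one.

In both cases $v$ comes from $W_A(\gamma_j)$. Applying the case $j=d$ to $P_{d+1}(b_{d+1})$, we obtain $A(\gamma_d)=b_{d+1}$.

Conversely, suppose that $A(\gamma_d)=b_{d+1}$. In the three displayed dominoes of each $W_A(\gamma_{j-1})$ we select $t_j^1,l_j,r_j$ if $b_j=1$, and $l_j,r_j,t_j^0$ if $b_j=0$. Whatever is selected elsewhere, all the required subwords occur. □

Now let $d=2e$, and let $\pi$ be the permutation of $\{1,\dots,d\}$ that exchanges $j$ and $j+e$ for $j\le e$. Two arrays $A,B$ are *coherent* if $A(xy)=B(yx)$ for all $x,y\in\{0,1\}^e$. We define $W'_B$ and $P'_j(b)$ as above, over a disjoint copy of the symbols, and put
$$Q_i(b)=P_i(b)\,P'_{\pi(i)}(b)\quad(1\le i\le d),\qquad Q_{d+1}(b)=P_{d+1}(b)\,P'_{d+1}(1-b).$$
A selection *passes test $i$* if it has $Q_i(0)$ or $Q_i(1)$ as a subword.

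**Proposition 7.** *Some selection of $W_AW'_B$ passes all $d+1$ tests if and only if $A$ and $B$ are not coherent.*

*Proof.* Write $b_1\cdots b_d=xy$ with $|x|=|y|=e$. By Proposition 6, applied to each array, some selection has all the $Q_i(b_i)$ as subwords if and only if $A(xy)=b_{d+1}$ and $B(yx)=1-b_{d+1}$. □

## 6 Deciding $\mathcal{RPL}_k^+$ When $k$ Is Part of the Input

In this section we prove the main result by a reduction from Succinct 3SAT. An instance is a circuit that maps each $x\in\{0,1\}^e$ to a clause of three literals, over variables indexed by $\{0,1\}^e$. It is NEXP-complete to decide whether the conjunction $\Phi$ of these clauses is satisfiable [11].

We call a pair of arrays $(A,B)$ *admissible* if it meets two conditions:

- For each $x$, the assignment $y\mapsto A(xy)$ satisfies clause $x$.
- For each $y$, the value $B(yx)$ does not depend on $x$.

Then $\Phi$ is satisfiable if and only if some admissible pair is coherent. Coherence will be tested by Proposition 7. For admissibility we use the classical device of writing a computation so that every mistake is local [12].

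Let $\Lambda(A,B)$ be obtained from $W_AW'_B$ by spelling each domino $(s|s')$ as three *labels* $s\circ s'$, and adding a label $\vdash$ at the beginning and a label $\dashv$ at the end.

A nondeterministic procedure can print exactly the words $\Lambda(A,B)$ with $(A,B)$ admissible, one label per step. It follows the recursion of Definition 3, guesses the entries, and blocks if admissibility fails. A configuration holds:

- the current label, in a field of $O(\log d)$ bits;
- the current array, the address $\gamma$, and the place within the dominoes displayed for $\gamma$;
- one bit, which in $A$ says whether the current clause is already satisfied, and in $B$ gives the value that must be repeated.

One bit suffices because the entries are visited in lexicographic order. The initial configuration has label $\vdash$, and configurations with label $\dashv$ have no successor. The successor relation is computed by a circuit that can be built in polynomial time.

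A *record* $f\in\{0,1\}^\ell$ consists of a configuration, a proposed successor, values for the gates of this circuit, and unused bits. The label of $f$ is that of its configuration. We call $f$ *initial* if its configuration is the initial one, and *final* if its label is $\dashv$.

Let $\psi(f,f')$ be a 3-CNF formula stating that the gate values in $f$ are correct, that the output is 1, and that the proposed successor in $f$ is the configuration of $f'$. Let $m$ be its number of clauses. By adding unused bits we ensure $\ell\ge\max(m,d)$.

A *computation* is a sequence $f_0,\dots,f_t$ in which $f_0$ is initial, $f_t$ is final, and $\psi$ holds for consecutive records. The label sequences of computations are exactly the words $\Lambda(A,B)$ with $(A,B)$ admissible.

We now write records over two letters $0,1$ of $\Sigma$. The *frame* of the record $f=\beta_1\cdots\beta_\ell$ is
$$h(f)=111\;0\beta_11\;0\beta_21\cdots0\beta_\ell1\;000,$$
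of length $\lambda=3\ell+6$. We put
$$\alpha=111000,\qquad \nu=1010,\qquad g=\ell+2,\qquad k=2\lambda=6g.$$
Thus a constant segment can hold two frames but not three, and it can hold $\alpha^g$ but not $\alpha^{g+1}$. We call $\alpha$ and the frames *codewords*.

**Proposition 8.** *Two different occurrences of codewords never share a letter. An occurrence of a codeword never shares a letter with an occurrence of $\nu$.*

*Proof.* A codeword begins with $111$, contains $111$ nowhere else, and ends with $0$. So two overlapping occurrences begin at the same position. Frames have equal length and differ from $\alpha$ in the sixth letter, so the two occurrences coincide.

In a codeword, every $10$ begins a segment $10\beta1$ or $1000$, so $\nu$ is not a segment of a codeword. Moreover, no nonempty suffix of $\nu$ begins a codeword, and no nonempty prefix of $\nu$ ends one. □

A *token* for a symbol $s$ is a word $h(f)h(f')$ whose labels are $s\,\circ$ or $\circ\,s$. We use the following languages over $\Sigma$.

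- $I$ is the set of words containing an initial frame.
- $J$ is the set of words in which some occurrence of a nonfinal frame is not immediately followed by a frame.
- $V_j$, for $1\le j\le m$, is the set of words with a segment $h(f)h(f')$ such that $(f,f')$ falsifies clause $j$ of $\psi$.
- $T_i$, for $1\le i\le d+1$, is the set of words that contain, in order and without overlap, tokens for the successive symbols of $Q_i(0)$, or for those of $Q_i(1)$.

Each of them is a finite union of languages of $k$-bounded patterns beginning with $*$. For $J$ we take, with $f$ nonfinal, the patterns $*h(f)v*$ where $|v|=\lambda$ and $v$ is not a frame, and the patterns $*h(f)v$ where $|v|<\lambda$. The other cases are immediate.

Each of them also has a DFA that can be built in polynomial time. To locate frames, the automaton keeps the last three letters and the length of the longest suffix of the input that is a prefix of a frame. When this suffix cannot be extended, the new one is $\epsilon$, $1$, $11$ or $111$, since $111$ occurs in a frame only at its beginning.

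For $I$ and $J$, the automaton compares one field of each frame with a fixed string. For $V_j$, it stores at most three bits of two adjacent frames. For $T_i$, it stores the labels of two adjacent frames and searches greedily for two sequences of $O(d)$ tokens.

For $1\le\tau\le g$ and $1\le i\le d+1$ we put
$$G_{\tau,i}=\begin{cases}T_i&\text{if }\tau=1,\\ V_{\tau-1}&\text{if }2\le\tau\le m+1,\\ J&\text{if }m+2\le\tau\le g.\end{cases}$$

By Proposition 8, a word with exactly $g+1$ occurrences of $\alpha$ has a unique factorization $z_0\alpha z_1\alpha\cdots z_g\alpha z$. We call $z$ its *body*. The word is *plain* if $z_0,\dots,z_g$ are empty. It is *$(\tau,i)$-marked*, for $\tau$ and $i$ in the ranges above, if $z_\tau=0^i$ and the other $z_j$ are empty.

**Definition 4.** The language $L_\Phi$ consists of the words of four kinds:

- (a) words with more than $g+1$ occurrences of $\alpha$;
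- (b) words with exactly $g+1$ occurrences that are neither plain nor marked;
- (c) $(\tau,i)$-marked words whose body is in $G_{\tau,i}$;
- (d) plain words whose body is in $I$.

A DFA for $L_\Phi$ can be built in polynomial time. It counts the occurrences of $\alpha$ up to $g+2$. In parallel it looks for a prefix $\alpha^{g+1}$ or $\alpha^\tau0^i\alpha^{g+1-\tau}$, and then runs the single automaton that this prefix selects.

A pattern covering a plain word has to cut $\alpha^{g+1}$, and the place of the cut chooses $\tau$. Any $0^i$ can be inserted there, so the rest of the pattern must guarantee $G_{\tau,i}$ for every $i$ at once. The next two propositions make this precise.

**Proposition 9.** *The words of kinds (a), (b) and (c) are $k$-covered in $L_\Phi$. Moreover, $L_\Phi\in\mathcal{LJ}_{k+1}^+\cap\mathcal{RPL}_{k+6}^+$.*

*Proof.* For kinds (a) and (b), we cut in all gaps that are not interior to an occurrence of $\alpha$. If an instance is not of kind (a), its occurrences of $\alpha$ are the original $g+1$, and each original $z_j$ is a subword of the new one. If the instance were plain or marked, the original word would be plain or marked too. So the instance is of kind (b).

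For kind (c), choose a $k$-bounded pattern $p$ beginning with $*$ such that the body is in $L(p)\subseteq G_{\tau,i}$. Consider
$$\alpha*\cdots*\alpha0^i\alpha*\cdots*\alpha\;p,$$
with $g+1$ copies of $\alpha$, where $0^i$ follows copy number $\tau$. This pattern is $k$-bounded, since $12+i\le 13+\ell\le k$. An instance that is not of kind (a) has $z_\tau=0^i$ and its body in $G_{\tau,i}$. So it is of kind (b) or (c).

Let $M$ be the set of $k$-covered words. By Proposition 2 and Theorem 1, $M\in\mathcal{RPL}_k^+\subseteq\mathcal{LJ}_{k+1}^+$. The language
$$Z=\alpha^g\Sigma^*\cap\Sigma^*0\alpha^g\Sigma^*\cap I$$
contains the words of kind (d). It is in $\mathcal{LJ}_{k+1}^+$, since it prescribes a prefix of length $k$ and asks for two segments of length $k+1$, in either order: $0\alpha^g$, and one containing an initial frame.

A word of $Z$ has two different occurrences of $\alpha^g$, one of them at its beginning. If it is not of kind (a), these share $g-1$ copies of $\alpha$, so the word is plain. By Proposition 8 its initial frame lies in the body. Hence $Z\subseteq L_\Phi$, and $L_\Phi=M\cup Z\in\mathcal{LJ}_{k+1}^+$.

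Finally, each word of kind (d) is an instance of a pattern $\alpha^{g+1}*h(f)*$ with $f$ initial. This pattern is $(k+6)$-bounded and its language is contained in $Z$. □

**Proposition 10.** *All words of kind (d) are $k$-covered in $L_\Phi$ if and only if $\Phi$ is unsatisfiable.*

*Proof.* Suppose that $\Phi$ is unsatisfiable, and let $\alpha^{g+1}z$ be of kind (d). We look for an index $\tau$ and a $k$-bounded pattern $p$ beginning with $*$ such that
$$z\in L(p)\subseteq I\cap G_{\tau,1}\cap\cdots\cap G_{\tau,d+1}.\tag{3}$$
Starting from an occurrence of an initial frame $h(f_0)$ in $z$, we follow adjacent frames until one of three things happens.

1. A nonfinal frame is not followed by a frame. Let $v$ be this frame together with the next $\lambda$ letters, or with all remaining letters if there are fewer. We take $\tau=m+2$ and $p=*h(f_0)*v*$. We omit $*h(f_0)$ if $v$ begins at the starting frame, and we omit the last $*$ if fewer than $\lambda$ letters remained.
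2. Two adjacent frames falsify clause $j$ of $\psi$. We take $\tau=j+1$ and build $p$ in the same way, with $v$ formed by these two frames.
3. A final frame is reached with no such mistake. We have then read a computation, with labels $\Lambda(A,B)$ for an admissible pair. This pair is not coherent, so by Proposition 7 some selection passes all tests. We take $\tau=1$. The constant segments of $p$ are $h(f_0)$ and the selected token of each domino, with variables between them and at both ends.

In each case (3) holds. The pattern $\alpha^\tau*\alpha^{g+1-\tau}p$ is $k$-bounded and has $\alpha^{g+1}z$ as an instance. Any instance that is not of kind (a) has its body in $L(p)$ and has $z_j=\epsilon$ for $j\ne\tau$. By (3), it is of kind (b), (c) or (d).

Conversely, suppose that $\Phi$ is satisfiable. Take a computation $f_0,\dots,f_t$ for an admissible coherent pair $(A,B)$, and let $z=h(f_0)\cdots h(f_t)$. By Proposition 8, the only codewords in $z$ are the displayed frames. So $w=\alpha^{g+1}z$ is of kind (d), and $z$ belongs neither to $J$ nor to any $V_j$.

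Let $C$ be any $k$-cut of $w$. By Proposition 1, it suffices to find an instance of $w[C]$ outside $L_\Phi$. The cut has a gap interior to $\alpha^{g+1}$.

If this gap is interior to a copy of $\alpha$, we insert $\nu$ there. By Proposition 8 only $g$ occurrences of $\alpha$ remain, so the result is not in $L_\Phi$.

Otherwise the gap follows copy number $\tau$, with $1\le\tau\le g$. If $\tau\ge2$, we insert $0$ there. The result is $(\tau,1)$-marked with body $z\notin G_{\tau,1}$, so it is not in $L_\Phi$.

If $\tau=1$, let $z'$ be obtained by inserting $\nu$ in every gap of $C$ interior to $z$. By Proposition 8, $z'$ contains no $\alpha$, and its tokens are exactly the tokens of $z$ that have no interior gap in $C$. Each token of $z$ consists of the first two or the last two frames of a domino. A domino has length $3\lambda>k$, so it has an interior gap in $C$, and at most one of its two tokens survives.

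The tokens of $z'$ therefore spell a subword of a selection of $W_AW'_B$. By Proposition 7 this selection fails some test $i$, so $z'\notin T_i$. The instance $\alpha0^i\alpha^gz'$ is $(1,i)$-marked and is not in $L_\Phi$. □

**Theorem 4.** *Over any fixed alphabet with at least two letters, it is coNEXP-complete to decide, given a DFA $\mathcal A$ and an integer $k$, whether $L(\mathcal A)\in\mathcal{RPL}_k^+$. The problem remains hard when $k$ is written in unary and $L(\mathcal A)$ is promised to belong to $\mathcal{LJ}_{k+1}^+\cap\mathcal{RPL}_{k+6}^+$.*

*Proof.* The upper bound is Proposition 4. The automaton for $L_\Phi$ is built in polynomial time and $k$ is polynomially bounded. By Propositions 2, 9 and 10, $L_\Phi\in\mathcal{RPL}_k^+$ if and only if $\Phi$ is unsatisfiable. Proposition 9 gives the promise. □

By the time hierarchy theorem, it follows that no polynomial time algorithm computes the segment length of a language of dot-depth 1/2 from a DFA.

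## 7 Inferring with Patterns as Hypotheses

In this section we return to identification in the limit from positive data [13]. An algorithm for $\mathcal{RPL}_k^+$ is:

- *proper* if its hypotheses are finite sets of $k$-bounded patterns;
- *consistent* if each hypothesis contains the examples read so far;
- *conservative* if it changes its hypothesis only when an example falls outside it.

For single patterns with repeated variables, the cost of such requirements is studied in [14].

**Theorem 5.** *Let $k\ge2$. Unless P = NP, no proper, consistent and conservative algorithm identifies $\mathcal{RPL}_k^+$ from positive data while computing each hypothesis in time polynomial in the total length of the examples read.*

*Proof.* We apply Section 4 to a formula $\varphi$ without universal variables. Then $r=0$, and $F_\varphi$ can be listed in polynomial time. Let $c=\sigma^{k+1}$, a constant. Let $S$ be the set of words of $L_\varphi$ that have length at most $c+k$, or that are obtained from a word of $F_\varphi$ by inserting one segment of length at most $c$. This sample can also be listed in polynomial time.

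We first show that every $H\in\mathcal{RPL}_k^+$ containing $S$ contains each $w\in L_\varphi$, by induction on $|w|$. Short words are in $S$. If $|w|>c+k$, two of the first $c+1$ segments of length $k+1$ of $w$ are equal. So $w=uzv$ as in Proposition 3, with $1\le|z|\le c$. If $uv\in F_\varphi$, then $w\in S$. Otherwise $uv\in H$ by induction, and $w\in H$ by Proposition 3.

Now run the algorithm on $S$, and let $H$ be the language of its last hypothesis. By consistency, $L_\varphi\subseteq H$.

If $\varphi$ is satisfiable, then $L_\varphi\in\mathcal{RPL}_k^+$. When $S$ is continued by a presentation of $L_\varphi$, the algorithm never changes its hypothesis. So $H=L_\varphi$ and $H\cap F_\varphi=\emptyset$.

Conversely, if $H\cap F_\varphi=\emptyset$, then $H=L_\varphi$, and $\varphi$ is satisfiable by Proposition 5. Since $H\cap F_\varphi=\emptyset$ can be tested in polynomial time, we obtain P = NP. □

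## 8 Conclusions

We have determined the complexity of recognizing, from a DFA, the unions of $k$-bounded regular patterns. The problem is polynomial for $k=1$, $\Pi_2^p$-complete for each fixed $k\ge2$, and coNEXP-complete when $k$ is part of the input. Both lower bounds come from one difference between the two classes in Theorem 1: the segments tested in $\mathcal{LJ}_{k+1}^+$ may overlap, while the constant segments of a pattern may not.

We have not settled whether the quadratic bound of Theorem 2 has the optimal order, nor the complexity of the problem for nondeterministic automata.
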